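\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}[1]{\left\langle #1\right\rangle}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\Rs}{R_{\mathrm{sep}}}
\newcommand{\Rj}{R_{\mathrm{joint}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Gain of Joint WDM Detection Vanishes for Wide Gaussian-Modulated Channels in Band-Limited Manakov Fiber with Distributed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Manakov equation is studied for wavelength-division multiplexing (WDM) with contiguous channels and independent Gaussian symbols of equal energy. The model has distributed amplifier noise, long periodic frames, and an ideal in-line filter that confines the field to the WDM band. Receivers that observe only their own channel are shown to lose at most order $\cB^{-1/12}$ in average spectral efficiency, up to logarithmic factors, with respect to joint detection of all channels, where $\cB$ is the channel bandwidth. The ratio of the two rates tends to one. Both statements hold at every fixed power spectral density with a signal-to-noise ratio of at least one, however strong the nonlinearity, and the number of channels may grow polynomially with $\cB$. The proof shows that the channels interact, up to a negligible error, through hidden phase and polarization processes and band-edge variables whose description rate vanishes.
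\end{abstract}

\section{Introduction}
A receiver in an optically routed network observes one wavelength-division multiplexing (WDM) channel, while the Kerr effect couples all of them. The missing access to the other channels is commonly regarded as the main limitation of such networks~\cite{mitra,essiambre}. In the Gaussian noise (GN) model~\cite{poggiolini}, the density of the inter-channel nonlinear interference (NLI) does not decay when the channels are made wider at a fixed power spectral density. Joint processing of all channels then gains a fixed number of bits/s/Hz. A perturbative analysis in~\cite{taghavi} likewise finds that joint detection removes an interference that limits single-channel detection.

The NLI is not white Gaussian noise, however, and receivers can exploit its structure~\cite{dar,scope}. A time- and frequency-varying phase and polarization noise model is used for this purpose in~\cite{secondini2019}. Garc\'ia-G\'omez and Kramer applied regular perturbation (RP) to obtain a correlated phase-and-additive noise (CPAN) model~\cite{garcia2020} and its dual-polarization (2-pol) version, called 2pCPAN~\cite{garcia2021}. They suggest that correlations across subcarriers could give further gains. Later work added input shaping~\cite{secondini2022} and successive interference cancellation~\cite{jaeger}. These rates are evaluated by simulation or for simplified models, and the upper bound to which they are compared is $\log(1+\SNR)$~\cite{kramer2015,yousefi2015}, where SNR is the signal-to-noise ratio. They leave open how much of the joint-detection gain the best per-channel receiver can recover.

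We show that it recovers all of the gain in the limit of wide channels. Our setting has contiguous channels and Gaussian symbols as in~\cite{garcia2021}, with uniform power allocation, distributed noise, periodic frames, and an ideal in-line filter for the total WDM band. Let $\Rs$ be the average spectral efficiency of per-channel receivers and let $\Rj$ be that of a joint receiver. Fix the link and any power spectral density with $\SNR\ge1$, and let the number of channels be at most polynomial in the channel bandwidth $\cB$. Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio} give
\begin{equation}
0\le \Rj-\Rs\le C\,\frac{(\log\cB)^{C}}{\cB^{1/12}},\qquad \frac{\Rs}{\Rj}\to1\qquad\text{as }\cB\to\infty,
\end{equation}
uniformly over all sufficiently long frames. For a fixed number of channels, even a genie that reveals all interfering symbols and the entire received field gives a vanishing gain. The nonlinearity need not be weak, and no perturbation of the whole link is used. We are not aware of an earlier bound of this kind for the Manakov or the scalar nonlinear Schr\"odinger equation.

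The proof rests on the observation that the gain of joint detection is subadditive along the fiber. It thus suffices to show that a segment of length $\ell$ contributes much less than $\ell$. On a short segment, second-order RP can be justified with an error that is hidden by the noise of the last part of the segment. The other channels enter this expansion through a Hermitian matrix process of the 2pCPAN type and through the band edges. Both can be revealed to the receiver at negligible cost.

Several tools are borrowed. Invariance of the input law is used to bound perturbation remainders in~\cite{lukkarinen}. Estimates of a nonlinear generator on Wiener chaos appear in~\cite{gubinelli}. Chaos expansions and normal forms are used in~\cite{deya}, together with integrability, to solve the noiseless scalar equation on a fixed circle with white-noise data. The dyadic argument in Lemma~\ref{lem:iter} is standard for rough paths~\cite{lyons}, and the integration by parts in Lemma~\ref{lem:res} is a normal form step~\cite{shatah}. We prove the versions that we need.

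Sec.~\ref{sec:prelim} specifies the channel. Sec.~\ref{sec:rp} derives RP expansions with error bounds, and Sec.~\ref{sec:hidden} turns them into a model with hidden variables. Sec.~\ref{sec:rates} states and proves the results on rates. Sec.~\ref{sec:concl} discusses their limitations.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $j=\sqrt{-1}$ and use $\E{\cdot}$ for expectation. Logarithms are natural. A \emph{standard} vector has independent and identically distributed (i.i.d.) circularly symmetric complex Gaussian (CSCG) entries of unit variance.

The normalized channel bandwidth $w$ defined below is assumed large. Constants $C,c_1,c_2,\ldots$ are positive. They may depend on the quantities $D$, $A$, $a(\cdot)$ introduced below and on parameters declared fixed, but on nothing else. Both $x\lesssim y$ and $x=\tO(y)$ mean $|x|\le C(\log w)^Cy$. For a random variable, $\tO(\cdot)$ bounds the root mean square. For a random vector, it bounds the root mean square of each entry.

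\subsection{Propagation Model}\label{sec:model}
The field $\mathbf{u}(z,t)\in\mathbb{C}^D$ in a fiber of length $L$ satisfies
\begin{equation}
\frac{\partial\mathbf{u}}{\partial z}=-j\frac{\beta_2}{2}\frac{\partial^2\mathbf{u}}{\partial t^2}+j\gamma\,a(z/L)\,\Pi\!\left(\|\mathbf{u}\|^2\mathbf{u}\right)+\frac{\Pi\,\mathbf{n}}{\sqrt{a(z/L)}}
\label{eq:manakov}
\end{equation}
with $\beta_2,\gamma\ne0$. The 2-pol channel has $D=2$, but any fixed $D\ge1$ is allowed. We make the following assumptions.
\begin{enumerate}
\item $\Pi$ is the ideal filter for the union of $J$ contiguous channels, each of bandwidth $\cB$. There is no filtering between the channels.
\item The power profile $a(\cdot)$ is positive and Lipschitz on $[0,1]$. Ideal distributed amplification has $a=1$. The Gaussian noise $\mathbf{n}$ is white in $z$ and $t$, and the link accumulates the noise density $N_{\mathrm{ASE}}$ per polarization.
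\item Signal and noise are periodic in $t$. One period is a frame, and frames are independent channel uses.
\item Each channel carries i.i.d. CSCG symbols of energy $E$ per polarization on periodic sinc pulses, and $\SNR=E/N_{\mathrm{ASE}}\ge1$.
\end{enumerate}
The strength of the nonlinearity and the bandwidths are measured by
\begin{equation}
K=\left\lceil\frac{\gamma^2E^2L}{4\pi^2|\beta_2|}\right\rceil,\qquad t_0=2\pi\sqrt{|\beta_2|L/K},\qquad w=\cB t_0,\qquad W=Jw.
\end{equation}
Note that $K$ does not depend on $\cB$. The frame duration is $Tt_0$. We assume throughout that
\begin{equation}
J\le w^A,\qquad T\ge W,\qquad wT\in\mathbb{Z}
\label{eq:assume}
\end{equation}
for a fixed $A$. There is no upper limit on $T$.

We measure distance in units of $L/K$, so that $0\le z\le K$. The normalized frequencies are $\cF=[0,W)\cap\mathbb{Z}/T$. Channel $c$ occupies $[(c-1)w,cw)$ and has $n=DwT$ complex dimensions. Complex conjugation changes the signs of $\beta_2$ and $\gamma$, and the sign of $\gamma$ will play no role, so we take $\beta_2<0$. Define
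\begin{equation}
\sigma^2(z)=1+\frac{1}{\SNR}\frac{\int_0^{z/K}a(s)^{-1}\dd s}{\int_0^1a(s)^{-1}\dd s},\qquad
\kappa=(\log\sigma^2)',\qquad g(z)=g_0\,a(z/K)\,\sigma^2(z)
\end{equation}
where $g_0=\gamma EL/(Kt_0)$. We have $|g_0|\le1$ and
\begin{equation}
|g|,\ |g'|,\ \kappa\le C,\qquad \kappa\ge\frac{1}{CK\,\SNR},\qquad\int_0^K\kappa\dd z\le\log2.
\label{eq:profile}
\end{equation}
Now substitute
\[
\mathbf{u}=\sqrt{E/(Tt_0)}\;\sigma(z)e^{j\theta(z)}\sum_{f\in\cF}v_f(z)\,e^{j2\pi ft/t_0-jf^2z/2}
\]
where $\theta'=(D+1)Wg$ removes the mean nonlinear phase. Then~\eqref{eq:manakov} becomes
\begin{align}
\mathrm{d}v&=g(z)N_z(v)\dd z-\frac{\kappa(z)}{2}v\dd z+\sqrt{\kappa(z)}\dd B\label{eq:sde}\\
N_z(v)_f&=\frac{j}{T}\sum_{\alpha,\beta}e^{j\alpha\beta z}\left(v_{f+\alpha+\beta}^Hv_{f+\beta}\right)v_{f+\alpha}-j(D+1)Wv_f.\label{eq:N}
\end{align}
Here $v_f\in\mathbb{C}^D$ is zero for $f\notin\cF$, and $B$ is a complex Brownian motion with $B(1)$ standard. We write $v^c$ for the part of $v$ in channel $c$, and $v_i$ for a scalar entry, where $i$ specifies a frequency and a polarization.

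The input $X=v(0)$ is standard and the output is $Y=v(K)$. We compare
\begin{equation}
\Rs=\frac{1}{Jn}\sum_{c=1}^JI(X^c;Y^c),\qquad \Rj=\frac{1}{Jn}I(X;Y).
\end{equation}
Gaussian random codes achieve $I(X^c;Y^c)$ per frame with a receiver that knows only $Y^c$ and its own codebook. Delaying a channel or subcarrier multiplies its $X_f$ by constants of modulus one. The frequency-dependent delays of~\cite{garcia2021} therefore change neither rate in this model.

\subsection{Gaussian Marginals}
Let $\wick{\cdot}$ denote Wick ordering with respect to the standard law~\cite{janson}, and let $\partial_i=\partial/\partial v_i$ and $\bar\partial_i=\partial/\partial v_i^*$. We have $N_z=j\bar\partial H_z$ for the real polynomial
\begin{equation}
H_z=\frac{1}{2T}\sum_{f_1+f_3=f_2+f_4}e^{j\Omega z}\wick{(v_{f_2}^Hv_{f_1})(v_{f_4}^Hv_{f_3})},\qquad
\Omega=\frac{f_2^2+f_4^2-f_1^2-f_3^2}{2}.
\label{eq:H}
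\end{equation}
We call the factors of a monomial its \emph{legs}; a leg is plain or conjugated. If one leg in~\eqref{eq:H} has frequency $f$, then the others have frequencies $f+\alpha$, $f+\beta$, $f+\alpha+\beta$, and $\Omega=\pm\alpha\beta$.

The entropy bound in the next lemma follows the argument of~\cite{kramer2015,yousefi2015}.

\begin{lemma}\label{lem:gauss}
The vector $v(z)$ is standard for every $z$. Moreover, for $s<t$ and every $x$,
\begin{equation}
h\big(v(t)\,\big|\,v(s)=x\big)\ge Jn\log\left[\pi e\left(1-e^{-\int_s^t\kappa\dd z}\right)\right].
\label{eq:epi}
\end{equation}
\end{lemma}
\begin{proof}
The flow of $gN_z$ is Hamiltonian, and $H_z$ is invariant under a common phase rotation. The flow thus preserves volume and $\|v\|$. In particular, solutions of~\eqref{eq:sde} do not explode. Approximate~\eqref{eq:sde} by alternating this flow with exact steps of the linear part. The coefficients are locally Lipschitz, so the approximations converge in probability, and their second moments are bounded.

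Both kinds of step preserve the standard law, which proves the first claim. A linear step maps $v$ to $e^{-\eta/2}v+\sqrt{1-e^{-\eta}}\,\zeta$, where $\zeta$ is standard and independent of $v$, and $\eta$ is the integral of $\kappa$ over the step. The entropy power inequality and induction give~\eqref{eq:epi} for the approximations. Entropy is upper semicontinuous under weak convergence with bounded second moments, so~\eqref{eq:epi} holds in the limit.
\end{proof}

\section{RP Expansions with Error Bounds}\label{sec:rp}
Lemma~\ref{lem:gauss} lets us evaluate polynomials of the true field at any single distance by Gaussian calculus. This section uses that fact to control RP on short segments.

\subsection{Polynomials of the Field}
For a polynomial $F$ in $v$ and $v^*$, let $\|F\|=\E{|F(X)|^2}^{1/2}$. All polynomials below have degree bounded by a fixed number, and operator norms are taken on such polynomials. We use the following standard facts~\cite{janson}. Expand $F$ in Wick monomials, and let $\cN$ multiply each Wick monomial by its degree. The norm $\|F\|$ is equivalent to the $\ell^2$ norm of the symmetrized coefficient arrays, with constants that depend only on the degree. Furthermore,
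\begin{equation}
\sum_i\left(\|\partial_iF\|^2+\|\bar\partial_iF\|^2\right)=\E{F^*\cN F},
\label{eq:grad}
\end{equation}
and the linear part of~\eqref{eq:sde} has the generator $-\kappa\cN/2$.

The derivative of $F$ along the vector field of a Hamiltonian $H$ is
\[
\cA_HF=j\sum_i\left(\bar\partial_iH\,\partial_iF-\partial_iH\,\bar\partial_iF\right).
\]
We abbreviate $\cA_z=\cA_{H_z}$. The Jacobi identity gives $[\cA_H,\cA_{H'}]=\cA_{H''}$ with $H''=\cA_HH'$. Wick's product formula reads
$FF'=\sum_{p,q}(\partial^p\bar\partial^qF)\diamond(\bar\partial^p\partial^qF')/(p!\,q!)$,
where $\diamond$ is the Wick product and matching derivative indices are summed. Applying it to both terms of $\cA_HF$ gives
\begin{equation}
\cA_HF=j\sum_{p,q\ge0}\frac{q-p}{p!\,q!}\,(\partial^p\bar\partial^qH)\diamond(\bar\partial^p\partial^qF).
\label{eq:wick}
\end{equation}
The $(p,q)$ term contracts $p$ plain and $q$ conjugated legs of $H$ with legs of $F$. \emph{The terms with $p=q$ cancel.} This is important because $\Omega=\alpha\beta$ does not oscillate when a plain and a conjugated leg have equal frequencies.

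\subsection{Nonlinear Coefficients}
For $\lambda\ge1$ define $R_\lambda(x)=1/\max(\lambda,|x|)$. With sums over $[-W,W]\cap\mathbb{Z}/T$, and uniformly in real $b,b'$, we have
\begin{align}
\frac1T\sum_xR_\lambda(x^2+bx+b')&\lesssim\lambda^{-1/2}\label{eq:count1}\\
\frac1{T^2}\sum_{\alpha,\beta}R_\lambda(\alpha\beta+b)^p&\lesssim\lambda^{1-p},\qquad p=1,2.\label{eq:count2}
\end{align}
To see this, note that at most $CT\lambda^{1/2}$ points satisfy $|x^2+bx+b'|\le\lambda$. Next, for each $\alpha$ with $|\alpha|>1/W$, at most $1+2\lambda T/|\alpha|$ values of $\beta$ satisfy $|\alpha\beta+b|\le\lambda$. Since $T\ge W$, the remaining $\alpha$ contribute at most $CT^2$ pairs. Therefore
\begin{equation}
\#\{(\alpha,\beta):|\alpha\beta+b|\le\lambda\}\lesssim\lambda T^2.
\label{eq:count3}
\end{equation}
Summing over dyadic levels gives~\eqref{eq:count1} and~\eqref{eq:count2}. For levels above $W^2$ one uses the total number of points.

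\begin{lemma}\label{lem:op}
Let $H$ be obtained from~\eqref{eq:H} by replacing $e^{j\Omega z}$ with a function of $\Omega$ of modulus at most $R_\lambda(\Omega)$. Then $\|\cA_H\|\lesssim\lambda^{-1/2}$. In particular, $\|\cA_z\|\lesssim W$.
\end{lemma}
\begin{proof}
Each term of~\eqref{eq:wick} applies a matrix to some indices of a coefficient array of $F$ and then symmetrizes. The columns of the matrix are indexed by the contracted legs of $H$ and the rows by its other legs. It suffices to bound the norm of this matrix. Polarization indices contribute only a constant.

If one leg is contracted, then columns of different frequency have disjoint supports. The squared norm is thus at most $CT^{-2}\sum R_\lambda(\alpha\beta)^2\lesssim1/\lambda$. If three legs are contracted, the matrix is the transpose of such a matrix. If two legs are contracted, they are of the same type because $p\ne q$. Given one of the two pairs of legs, the other pair has frequencies $x$ and $b-x$ for a fixed $b$, and $\pm\Omega=x^2-bx+b'$. By~\eqref{eq:count1}, all absolute row and column sums are $\tO(\lambda^{-1/2})$, and hence so is the norm. The last claim follows from $1\le W^2R_{W^2}(\Omega)$.
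\end{proof}

\subsection{Expansion on a Short Segment}
The RP operators are $S_0=1$ and
\begin{equation}
S_k(s,t)=\int_{s<z_1<\dots<z_k<t}g(z_1)\cA_{z_1}\cdots g(z_k)\cA_{z_k}\dd z_1\cdots\mathrm{d}z_k.
\end{equation}
For example, $S_1v_i=\int_s^tgN_z(v)_i\dd z$ is the usual first-order NLI.

\begin{lemma}\label{lem:iter}
For fixed $k$ and $\ell=t-s\le1$ we have $\|S_k(s,t)\|\lesssim\ell^{k/2}$. Replacing $g$ by the constant $g(s)$ changes $S_k(s,t)$ by $\tO(\ell^{k/2+1})$.
\end{lemma}
\begin{proof}
We prove the first bound for every weight $g$ whose supremum and total variation on $[s,t]$ are at most $C$. Integration by parts gives $|\int_s^tg\,e^{j\Omega z}\dd z|\le CR_{1/\ell}(\Omega)$, so Lemma~\ref{lem:op} settles $k=1$. For $k\ge2$, split an interval at its midpoint $m$:
\[
S_k(s,t)=\sum_{p=0}^kS_p(s,m)S_{k-p}(m,t).
\]
Let $e_k(\lambda)$ be the supremum of $\lambda^{-k/2}\|S_k\|$ over subintervals of length $\lambda$. By induction on $k$, we have $e_k(\lambda)\le2^{1-k/2}e_k(\lambda/2)+\tO(1)$. After at most $C\log W$ halvings we reach $\lambda\le W^{-2}$, where $\|S_k\|\lesssim(W\lambda)^k\le\lambda^{k/2}$. Since $2^{1-k/2}\le1$, the first bound follows.

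Now use the weights $g(s)+\vartheta\,(g(z)-g(s))/\ell$ with $0\le\vartheta\le1$. The resulting operator is a polynomial in $\vartheta$ of degree at most $k$ that is $\tO(\ell^{k/2})$ on $[0,1]$. Its coefficients obey the same bound. Comparing $\vartheta=\ell$ with $\vartheta=0$ proves the second claim.
\end{proof}

We write $\nabla F\cdot\mathrm{d}B=\sum_i(\partial_iF\dd B_i+\bar\partial_iF\dd B_i^*)$.

\begin{lemma}\label{lem:rp}
Fix $\delta>0$, and let $\ell=t-s\le w^{-\delta}$, $\eta=\int_s^t\kappa\dd z$ and $\|F\|\le1$. Put $G_z=\sum_{k=0}^rS_k(z,t)F$, where $r$ is fixed and sufficiently large. Then
\begin{equation}
F(v(t))-F(v(s))=\tO(\ell^{1/2})
\label{eq:incr}
\end{equation}
and, with $S_k=S_k(s,t)$,
\begin{equation}
F(v(t))=\left[\left(1-\frac\eta2\cN+S_1+S_2\right)F\right](v(s))+\int_s^t\sqrt\kappa\,\nabla G_z(v(z))\cdot\mathrm{d}B+\tO(\ell^{3/2}).
\label{eq:rp}
\end{equation}
\end{lemma}
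\begin{proof}
We have $G_t=F$ and $\partial_zS_k(z,t)=-g\cA_zS_{k-1}(z,t)$. It\^o's formula gives
\begin{equation}
\mathrm{d}[G_z(v(z))]=\left[g\cA_zS_r(z,t)F-\frac\kappa2\cN G_z\right](v(z))\dd z+\sqrt\kappa\,\nabla G_z(v(z))\cdot\mathrm{d}B.
\label{eq:ito}
\end{equation}
By Lemma~\ref{lem:gauss}, the root mean square of each polynomial evaluated at $v(z)$ is its norm. The first term on the right integrates to $\tO(W\ell^{r/2+1})$. This is $\tO(\ell^{3/2})$ for large $r$, because $W\le\ell^{-(A+1)/\delta}$. The second term integrates to $\tO(\ell)$. The stochastic integral is $\tO(\ell^{1/2})$ by~\eqref{eq:grad}. As $\|G_z-F\|\lesssim\ell^{1/2}$, we obtain~\eqref{eq:incr}.

Applying~\eqref{eq:incr} to $\cN F$ gives $(\cN G_z)(v(z))=(\cN F)(v(s))+\tO(\ell^{1/2})$. Insert this in~\eqref{eq:ito} and use Lemma~\ref{lem:iter} for the terms of $G_s$ with $k\ge3$. This proves~\eqref{eq:rp}.
\end{proof}

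\subsection{Phase-Matched Terms}
Fix a smooth even function $\psi$ with $0\le\psi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a segment $[s,t]$ of length $\ell\le1$, define
\begin{equation}
\omega=\ell^{-3},\qquad\Psi_z(\Omega)=\psi(\Omega/\omega)\,e^{j\Omega z}.
\end{equation}
Let $\tilde H_z$, $\tilde N_z$ and $\tilde\cA_z$ be obtained by replacing $e^{j\Omega z}$ with $\Psi_z(\Omega)$. The linear term in~\eqref{eq:N} is unchanged because $\Psi_z(0)=1$. Let $\tilde S_k$ be built from $\tilde\cA_z$ and the constant weight $g(s)$. The proof of Lemma~\ref{lem:iter} also applies to $\tilde S_k$. The next lemma shows that the discarded terms only produce a deterministic linear filter.

\begin{lemma}\label{lem:res}
We have $\|S_1(z,t)-\tilde S_1(z,t)\|\lesssim\ell^{3/2}$ for $s\le z\le t$. Suppose further that $\|F\|\le1$ and that each monomial of $F$ has at most one plain and at most one conjugated leg. Then, on $[s,t]$,
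\begin{equation}
(S_1+S_2)F=(\tilde S_1+\tilde S_2+\ell\cA_P)F+\tO(\ell^{3/2})
\end{equation}
where $P=\sum_f\mu(f)\wick{\|v_f\|^2}$ does not depend on $F$. The numbers $\mu(f)$ are real and have the form
\begin{equation}
\mu(f)=\frac1{T^2}\sum_{\alpha,\beta:\;f+\alpha,\,f+\beta,\,f+\alpha+\beta\in\cF}\mu_0(\alpha,\beta),\qquad|\mu_0(\alpha,\beta)|\le CR_\omega(\alpha\beta).
\label{eq:mu}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:iter} we may take $g$ constant, and by homogeneity we may take $g=1$. Let $\chi_z$ be the operator of Lemma~\ref{lem:op} for the factor $(1-\psi(\Omega/\omega))e^{j\Omega z}/(j\Omega)$. Its derivative in $z$ is $\chi_z'=\cA_z-\tilde\cA_z$, and $\|\chi_z\|\lesssim\omega^{-1/2}=\ell^{3/2}$. This proves the first claim. Integrating over one of the two distances in $S_2-\tilde S_2$ gives
\begin{equation}
S_2-\tilde S_2=\int_s^t\left[\chi_z,\tilde\cA_z+\tfrac12\chi_z'\right]\mathrm{d}z-\chi_sS_1+\tilde S_1\chi_t+\tfrac12(\chi_t^2-\chi_s^2).
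\end{equation}
The terms outside the integral are $\tO(\ell^2)$.

The integral is $\cA_{H''}$, where~\eqref{eq:wick} expresses $H''$ by contractions between two quartic monomials. Let their phases be $\Omega_1$ and $\Omega_2$. Each contraction has a coefficient of modulus at most $CT^{-2}R_\omega(\Omega_1)$ and depends on $z$ through $e^{j(\Omega_1+\Omega_2)z}$. The contracted frequencies cancel in $\Omega_1+\Omega_2$. There are three cases.

\emph{Three legs are contracted.} The two remaining legs have the same frequency, so $\Omega_1+\Omega_2=0$. All Hamiltonians here are real and invariant under unitary maps of $\mathbb{C}^D$. This part of $H''$ is therefore $\ell P$ with $\mu$ as in~\eqref{eq:mu}.

For the other two parts, the assumption on $F$ and~\eqref{eq:wick} imply that exactly one leg of $H''$ is contracted with $F$. As in Lemma~\ref{lem:op}, it suffices to fix one leg and sum the squared coefficients over the others.

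\emph{Two legs are contracted.} They are of the same type, so~\eqref{eq:count1} bounds the sum over their frequencies. The resulting quartic coefficients are $\tO(T^{-1}\omega^{-1/2}R_{1/\ell}(\Omega))$. By~\eqref{eq:count2}, the sum of their squares is $\tO(\ell/\omega)$.

\emph{One leg is contracted.} With one of the six remaining legs fixed, the others are parametrized by one pair $(\alpha,\beta)$ for each quartic monomial. Two applications of~\eqref{eq:count2} bound the sum of squares by
\[
\frac{C}{T^4}\sum_{\alpha_1,\beta_1,\alpha_2,\beta_2}R_\omega(\alpha_1\beta_1)^2R_{1/\ell}(\alpha_1\beta_1\pm\alpha_2\beta_2)^2\lesssim\frac\ell\omega.
\]
Both parts thus contribute $\tO(\sqrt{\ell/\omega})=\tO(\ell^2)$.
\end{proof}

\section{Hidden Phase and Polarization Model}\label{sec:hidden}
In this section we choose
\begin{equation}
\ell=1/\lceil w^{1/6}\rceil,\qquad\omega=\ell^{-3},\qquad\nu=\ell^{3/2},\qquad\rho=\omega/\nu.
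\label{eq:scales}
\end{equation}
Consider any segment of length $\ell$. A deterministic phase rotation of each $v_f$ lets us move its start to $z=0$. We split the segment at $\tau=\ell-\ell^{3/2}$ and put $\eta'=\int_\tau^\ell\kappa\dd z$. Let $U^c$ consist of $v^c(0)$ and the noise path $B^c$ on $[0,\tau]$, and let $U=(U^1,\ldots,U^J)$. The $U^c$ are independent by Lemma~\ref{lem:gauss}.

The following result says that a small amount of side information lets one predict channel $c$ from $U^c$ almost down to the noise added after $\tau$.

\begin{proposition}\label{prop:model}
For each $c$ there are a random vector $Z^c$, computed from $U$ and independent auxiliary noise, and a function $m^c$ such that
\begin{equation}
I(U;Z^c)\lesssim n\ell^{3/2},\qquad\frac1n\E{\|v^c(\ell)-m^c(U^c,Z^c)\|^2}\le\eta'+\tO(\ell^3).
\end{equation}
\end{proposition}

The proof occupies the rest of this section. By orthogonality, the mean square error is the conditional variance of $v^c(\ell)$ given $U$, plus the mean square distance between $m^c$ and the conditional mean.

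\subsection{Conditional Variance}
Apply~\eqref{eq:rp} with $F=v_i$ on $[\tau,\ell]$, whose length is $\ell'=\ell^{3/2}$. The first term on the right is a function of $U$. We have $G_z=v_i+S_1v_i+\tO(\ell')$, where $S_1v_i$ has Wick degree three and norm $\tO(\sqrt{\ell'})$. Hence $\E{G_z^*\cN G_z}=1+\tO(\ell')$, and the stochastic integral has variance $\eta'(1+\tO(\ell'))$. Since $\eta'\le C\ell'$, we obtain
\begin{equation}
\E{\mathrm{Var}(v_i(\ell)\,|\,U)}\le\left[\sqrt{\eta'(1+\tO(\ell'))}+\tO\big((\ell')^{3/2}\big)\right]^2=\eta'+\tO(\ell^3).
\label{eq:var}
\end{equation}

\subsection{Conditional Mean}
Write $x=v(0)$, $g=g(0)$, $\eta=\int_0^\ell\kappa\dd z$ and $b(z)=\int_0^{\min(z,\tau)}\sqrt\kappa\dd B$. Divide $[0,\ell]$ into $\lceil\ell^{-9/4}\rceil$ equal intervals, and let $z_-\le z<z_+$ be the grid points next to $z$. Define
\begin{align}
y(z)&=b(z_-)+g\int_0^z\tilde N_{z'}(x)\dd z'\label{eq:y}\\
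\Phi&=g\int_0^\ell\left(\tilde N_z(x)+\mathrm{D}\tilde N_z(x)[y(z)]\right)\mathrm{d}z\label{eq:Phi}
\end{align}
where $\mathrm{D}(\cdot)[y]$ is the real directional derivative along $y$. We claim that
\begin{equation}
\E{v_f(\ell)\,|\,U}=\left(1-\frac\eta2+j\ell\mu(f)\right)x_f+b_f(\tau)+\Phi_f+\tO(\ell^{3/2}).
\label{eq:mean}
\end{equation}

To prove this, apply Lemmas~\ref{lem:rp} and~\ref{lem:res} with $F=v_i$ on $[0,\ell]$. Conditioning on $U$ stops the stochastic integral at $\tau$ and does not increase the error. The terms outside the stochastic integral give all terms of~\eqref{eq:mean} that do not involve $b$.

In the stochastic integral we have $G_z=v_i+\tilde S_1(z_+,\ell)v_i+\tO(\ell)$. Dropping the last term costs $\tO(\ell^{3/2})$ by~\eqref{eq:grad}. Next, replace the argument $v(z)$ of the gradient by $x$. We apply~\eqref{eq:incr} to each partial derivative of $\tilde S_1(z_+,\ell)v_i$, a polynomial of norm $\tO(\ell^{1/2})$, and sum with~\eqref{eq:grad}. The mean squared Euclidean norm of the change of the gradient is $\tO(\ell^2)$, so this replacement also costs $\tO(\ell^{3/2})$. What remains is
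\[
b_i(\tau)+\int_0^\tau\sqrt\kappa\,\nabla\big[\tilde S_1(z_+,\ell)v_i\big](x)\cdot\mathrm{d}B
=b_i(\tau)+g\int_0^\ell\mathrm{D}\tilde N_{z}(x)[b(z_-)]_i\dd z,
\]
which proves~\eqref{eq:mean}. In~\eqref{eq:mean}, only $\Phi_f$ involves the other channels.

\subsection{Phase and Polarization Processes}
In the sum defining $\tilde N_z$, insert
\[
1=\mathbf{1}_{|\alpha|\le\nu}+\mathbf{1}_{|\beta|\le\nu}+\left(\mathbf{1}_{|\alpha|,|\beta|>\nu}-\mathbf{1}_{|\alpha|,|\beta|\le\nu}\right).
\]
This gives
\begin{align}
\tilde N_z(v)_f&=\frac{j}{\sqrt T}\sum_{|\alpha|\le\nu}\big[(\tr\Theta_\alpha)\,\mathbf{I}+\Theta_\alpha\big]v_{f+\alpha}+N^{\mathrm{loc}}_z(v)_f\label{eq:split}\\
\Theta_\alpha(z,f;v)&=\frac1{\sqrt T}\sum_{f'}\Psi_z\big(\alpha(f'-f)\big)\,v_{f'}v_{f'+\alpha}^H.\label{eq:Theta}
\end{align}
The local term $N_z^{\mathrm{loc}}$ contains the linear term and the terms weighted by the bracket. Since $\Psi_z(\alpha\beta)=0$ for $|\alpha\beta|>2\omega$, these have $|\alpha|,|\beta|\le2\rho$. Thus $N_z^{\mathrm{loc}}(v)_f$ depends only on frequencies within $4\rho$ of $f$.

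For $D=2$, the matrix in~\eqref{eq:split} is
\[
\begin{pmatrix}2\Theta_{11}+\Theta_{22}&\Theta_{12}\\\Theta_{21}&\Theta_{11}+2\Theta_{22}\end{pmatrix}.
\]
This is the pattern of the Markov rotation model in~\cite{garcia2021}, here resolved in distance and frequency.

Define the two matrix processes
\[
\Theta^{(0)}_\alpha(z,f)=\Theta_\alpha(z,f;x),\qquad\Theta^{(1)}_\alpha(z,f)=\mathrm{D}\Theta_\alpha(z,f;x)[y(z)].
\]
Call a frequency of channel $c$ \emph{interior} if its distance from both ends of the channel exceeds $8\rho$. Substitute~\eqref{eq:split} in~\eqref{eq:y} and~\eqref{eq:Phi}. For interior $f$, this expresses $\Phi_f$ in terms of $U^c$ and the values of $\Theta^{(0)}$ and $\Theta^{(1)}$ at frequencies of channel $c$.

\subsection{Describing the Hidden Variables}
We need a crude moment bound that is uniform in $T$. A \emph{form} of degree $d$ is a family
\begin{equation}
V_f=T^{-(d-1)/2}\sum_{\pm f_1\pm\dots\pm f_d=f}q(f_1,\ldots,f_d)\,\zeta^{(1)}_{f_1}\cdots\zeta^{(d)}_{f_d}
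\end{equation}
with fixed signs and $|f_k|\le W$. The $\zeta^{(k)}_f$ are jointly Gaussian, centered, of bounded variance, and independent at different frequencies. In the expansion of $\sum_f\E{|V_f|^2}$, each pairing of the $2d$ Gaussian factors leaves at most $d$ free frequencies. Hence
\begin{equation}
\sum_f\E{|V_f|^2}\le CW^d\,T\sup|q|^2.
\label{eq:crude}
\end{equation}
For given $(z,f)$, the entries of $\Theta_\alpha^{(0)}$ and $\Theta_\alpha^{(1)}$ are finite sums of forms indexed by $\alpha$. Substituting forms in~\eqref{eq:split} again gives sums of forms.

Regard $f$ in~\eqref{eq:Theta} as a real variable. For $0\le z\le\ell$ we have $|\partial_z^k\partial_\Omega^{k'}\Psi_z|\le C_{k,k'}\omega^k\ell^{k'}$, and $b(z_-)$ is constant between grid points. Between grid points, the derivatives $\partial_z^k\partial_f^{k'}$ of the coefficients of $\Theta^{(0)}_\alpha$ and $\Theta^{(1)}_\alpha$ are therefore bounded by
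\begin{equation}
C_{k,k'}\,W\omega^k(\nu\ell)^{k'}.
\label{eq:deriv}
\end{equation}
Cover channel $c$ by intervals of length $\ell^{-9/4}$. With the grid in $z$, this gives at most $4w$ cells in the $(z,f)$ plane. Their side lengths are at most $\ell^{1/4}/\omega$ and $\ell^{1/4}/(\nu\ell)$. In each cell, expand $\Theta^{(0)}_\alpha$ and $\Theta^{(1)}_\alpha$ in a Taylor polynomial of total degree less than $p$, using coordinates in which the cell is the unit square. By~\eqref{eq:deriv}, the remainders are sums of forms with coefficients at most $C_pW\ell^{p/4}$.

We now let $Z^c$ list the following numbers, each with independent CSCG noise of variance $\ell^{p/2}$ added:
\begin{itemize}
\item the Taylor coefficients, for all cells and all $|\alpha|\le\nu$;
\item the entries of $\Phi_f$, for all non-interior $f$ of channel $c$.
\end{itemize}
Since $\rho\le Cw\nu$, the dimension $d_Z$ of $Z^c$ satisfies $\nu T\le d_Z\le C_pn\nu$.

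For non-interior $f$, let $\hat\Phi_f$ be the listed noisy value. For interior $f$, compute $\hat\Phi_f$ in the same way as $\Phi_f$, but with the noisy Taylor polynomials in place of $\Theta^{(0)}$ and $\Theta^{(1)}$. Then $\hat\Phi$ is a function of $(U^c,Z^c)$. On the interior frequencies, $\hat\Phi-\Phi$ is an integral, over at most two distances in $[0,\ell]$, of a sum of at most $C_pW^C$ forms of degree at most five. Each of these forms contains a Taylor remainder or an auxiliary noise factor. Minkowski's inequality and~\eqref{eq:crude} give
\begin{equation}
\sum_{f\text{ in channel }c}\E{\|\hat\Phi_f-\Phi_f\|^2}\le C_pW^C\,T\ell^{p/2}
\label{eq:recon}
\end{equation}
where the exponent $C$ does not depend on $p$. Fix $p$ so large that the right side is at most $n\ell^3$ for large $w$. Let $m^c$ be the explicit part of~\eqref{eq:mean} with $\hat\Phi$ in place of $\Phi$. Then~\eqref{eq:var}, \eqref{eq:mean} and~\eqref{eq:recon} prove the error bound of Proposition~\ref{prop:model}.

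Finally, \eqref{eq:crude} shows that the noiseless list has total energy at most $CW^CT$. The capacity formula for Gaussian channels gives
\[
I(U;Z^c)\le d_Z\log\left(1+\frac{CW^CT}{d_Z\,\ell^{p/2}}\right)\lesssim n\nu=n\ell^{3/2}.
\]
This completes the proof of Proposition~\ref{prop:model}.\hfill$\square$

\section{Achievable Rates}\label{sec:rates}
\subsection{Gain of Joint Detection}
\begin{theorem}\label{thm:main}
Consider the channel of Sec.~\ref{sec:model} under~\eqref{eq:assume}. There are $C$ and $w_0$, depending only on $D$, $A$ and $a(\cdot)$, such that for every $K\ge1$, $\SNR\ge1$ and $w\ge w_0$,
\begin{equation}
0\le\Rj-\Rs\le CK^2\,\SNR\,\frac{(\log w)^C}{w^{1/12}}.
\label{eq:main}
\end{equation}
Moreover, for each $c$, revealing all other inputs and outputs to receiver $c$ increases $I(X^c;Y^c)/n$ by at most $J$ times the right side of~\eqref{eq:main}.
\end{theorem}
\begin{proof}
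The \emph{total correlation}~\cite{watanabe} of $J$ random objects is the relative entropy between their joint law and the product of their marginals. It does not increase when the objects are processed separately. Let $\Delta(s,t)$ be the total correlation of the $J$ pairs $(v^c(s),v^c(t))$. The $v^c(s)$ are independent, so
\begin{equation}
\Delta(s,t)=\sum_ch\big(v^c(t)\,|\,v^c(s)\big)-h\big(v(t)\,|\,v(s)\big).
\end{equation}
All terms are finite by Lemma~\ref{lem:gauss}. The outputs $Y^c$ are also independent, and therefore
\begin{equation}
Jn\,(\Rj-\Rs)=\Delta(0,K)\ge0.
\end{equation}

Let $\ell$ be as in~\eqref{eq:scales} and $z_k=k\ell$ for $0\le k\le K/\ell$. By data processing, $\Delta(0,K)$ is at most the total correlation of the $J$ sampled paths $(v^c(z_k))_k$. The full field is a Markov process, and conditioning does not increase entropy. Thus
\begin{align*}
h\big((v(z_k))_k\big)&=h(X)+\sum_{k\ge1}h\big(v(z_k)\,|\,v(z_{k-1})\big)\\
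h\big((v^c(z_k))_k\big)&\le h(X^c)+\sum_{k\ge1}h\big(v^c(z_k)\,|\,v^c(z_{k-1})\big)
\end{align*}
and we obtain the subadditivity property
\begin{equation}
\Delta(0,K)\le\sum_{k=1}^{K/\ell}\Delta(z_{k-1},z_k).
\label{eq:subadd}
\end{equation}

Consider one segment in the notation of Sec.~\ref{sec:hidden}. Its term in~\eqref{eq:subadd} is at most the total correlation of the pairs $(U^c,v^c(\ell))$. As the $U^c$ are independent, this equals
\[
\sum_ch\big(v^c(\ell)\,|\,U^c\big)-h\big(v(\ell)\,|\,U\big).
\]
Given $U$, the vector $Z^c$ is independent of $v(\ell)$. Proposition~\ref{prop:model} and the Gaussian maximum entropy bound give
\[
h\big(v^c(\ell)\,|\,U^c\big)\le I(U;Z^c)+h\big(v^c(\ell)\,|\,U^c,Z^c\big)\le n\,\tO(\ell^{3/2})+n\log\big[\pi e(\eta'+\tO(\ell^3))\big].
\]
The Markov property and~\eqref{eq:epi} give $h(v(\ell)|U)\ge Jn\log[\pi e(1-e^{-\eta'})]$. We have $\eta'/(1-e^{-\eta'})\le1+\eta'$, and~\eqref{eq:profile} gives $\ell^{3/2}/(CK\,\SNR)\le\eta'\le C\ell^{3/2}$. Hence
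\[
\frac{\Delta(z_{k-1},z_k)}{Jn}\lesssim\ell^{3/2}+\frac{\ell^3}{\eta'}\lesssim K\,\SNR\,\ell^{3/2}.
\]
Summing the $K/\ell$ terms and using $\ell^{1/2}\le w^{-1/12}$ proves~\eqref{eq:main}.

Finally, let $V$ collect the inputs and outputs of all channels other than $c$. The gain from revealing $V$ is $I(X^c;V|Y^c)\le I(X^c,Y^c;V)\le\Delta(0,K)$.
\end{proof}

The approximation error of a segment is charged to that segment in~\eqref{eq:subadd} and is never propagated through the rest of the fiber. This is why the proof needs no stability estimate for the nonlinear flow and works at any power.

\subsection{Lower Bound at Any Power}
Theorem~\ref{thm:main} would say little if both rates decayed as fast as its right side. The next result excludes this. It uses the energies of time-frequency cells, which survive propagation even when the nonlinearity is strong.

\begin{theorem}\label{thm:lower}
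Consider the channel of Sec.~\ref{sec:model} under~\eqref{eq:assume}, and fix $K$ and $\varepsilon>0$. For all sufficiently large $w$ and every $c$, we have $I(X^c;Y^c)\ge n\,w^{-\varepsilon}$.
\end{theorem}
\begin{proof}
We now choose $\delta=\min(\varepsilon/9,1/5)$, $\ell=1/\lceil w^\delta\rceil$, $\omega=\ell^{-3}$ and $\varrho=\ell^{-4}$. Place at least $w/(4\varrho)$ windows $\varphi(f)=\max(0,1-|f-f_0|/\varrho)$ with disjoint supports in channel $c$, at distance at least two from its ends. For one window and $\xi\in\mathbb{Z}/T$ with $|\xi|\le1/\varrho$, define
\[
Q_\xi=\sum_fq(f)\wick{v_{f+\xi}^Hv_f},\qquad q(f)=\varphi(f)\varphi(f+\xi).
\]
The squared norm $\|Q_\xi\|^2$ is within constant factors of $\varrho T$.

\emph{Phase-matched terms.} By~\eqref{eq:wick}, $\tilde\cA_zQ_\xi$ is a sum of the Wick monomials in~\eqref{eq:H}, now with $f_2+f_4-f_1-f_3=\xi$. Their coefficients are
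\begin{equation}
\frac j{2T}\left[\sum_{k=2,4}q(f_k-\xi)\,\Psi_z\!\left(\Omega-\xi f_k+\tfrac12\xi^2\right)-\sum_{k=1,3}q(f_k)\,\Psi_z\!\left(\Omega-\xi f_k-\tfrac12\xi^2\right)\right]
\label{eq:bracket}
\end{equation}
with $\Omega$ given by the formula in~\eqref{eq:H}. The $k$th argument of $\Psi_z$ is the phase $\pm\alpha\beta$ of the frequency-conserving quadruple obtained by shifting leg $k$ by $\xi$.

If any of the four terms is nonzero, its quadruple has $\min(|\alpha|,|\beta|)\le\sqrt{2\omega}$. The plain legs can then be paired with the conjugated legs so that paired frequencies differ by at most $\sqrt{2\omega}+1$. The functions $q$ and $\Psi_z$ have Lipschitz constants $2/\varrho$ and $C$, respectively. Subtracting paired terms shows that the bracket in~\eqref{eq:bracket} is at most $C\sqrt\omega/\varrho$ in modulus. By~\eqref{eq:count3}, it is nonzero for $\tO(\varrho T\cdot\omega T^2)$ quadruples. It follows that
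\begin{equation}
\|\tilde\cA_zQ_\xi\|\lesssim\frac\omega\varrho\|Q_\xi\|=\ell\,\|Q_\xi\|.
\label{eq:AQ}
\end{equation}

\emph{The linear filter.} The operator $\cA_P$ multiplies $q(f)$ by $j(\mu(f)-\mu(f+\xi))$. The two summation domains in~\eqref{eq:mu} differ on at most $C|\xi|T$ lattice lines. On each such line, either $\alpha+\beta$ is constant, or one of $\alpha,\beta$ is a constant of modulus at least one. The sum of $R_\omega(\alpha\beta)/T$ along the line is $\tO(1)$, by~\eqref{eq:count1} in the first case and by a harmonic sum in the second. Thus
\begin{equation}
\|\cA_PQ_\xi\|\lesssim\varrho^{-1}\|Q_\xi\|.
\label{eq:PQ}
\end{equation}

\emph{Propagation.} Different $\xi$ give orthogonal polynomials, also after applying $\tilde\cA_z$ or $\cA_P$. Hence~\eqref{eq:AQ} and~\eqref{eq:PQ} hold for every linear combination $Q$ of the $Q_\xi$. On a segment $[s,t]$ of length $\ell$ we have $\tilde S_2Q=g(s)\int_s^t\tilde S_1(s,z)\tilde\cA_zQ\dd z$. So $\tilde S_1Q$, $\tilde S_2Q$ and $\ell\cA_PQ$ all have norm $\tO(\ell^2)\|Q\|$. Since $\cN Q=2Q$, Lemmas~\ref{lem:rp} and~\ref{lem:res} give
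\[
\E{Q(v(t))\,|\,v(s)}=(1-\eta)\,Q(v(s))+\tO(\ell^{3/2})\|Q\|.
\]
Conditional expectation is a contraction in mean square. Iterating over the $K/\ell$ segments gives
\begin{equation}
\E{Q(Y)\,|\,X}=\lambda\,Q(X)+\tO(\ell^{1/2})\|Q\|
\label{eq:transport}
\end{equation}
where $\lambda$ is the product of the factors $1-\eta$. By~\eqref{eq:profile}, $\lambda\ge1/3$ for large $w$.

\emph{Information.} Let $M=\lfloor T/\varrho\rfloor$. For $m=0,\ldots,M-1$, take $Q=\sum_\xi r_{m,\xi}Q_\xi$ with the Fej\'er coefficients
\[
r_{m,\xi}=\frac1M\max\left(0,1-\frac{|\xi|T}M\right)e^{j2\pi m\xi T/M}.
\]
The Toeplitz matrices $(r_{m,f'-f})$ are positive semidefinite, and their sum over $m$ is the identity. Doing this for every window gives a set $\mathcal{Q}$ of at least $c_1n/\varrho^2$ real, centered quadratic forms in $v^c$, each of norm at least $c_1\varrho$. Their matrices are positive semidefinite and their sum is at most the identity. Every sum of these matrices with signs therefore has norm at most one.

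Define $\Gamma(x,y)=\sum_{Q\in\mathcal{Q}}\sgn(Q(x))\,Q(y)$. Gaussian polynomials of degree two satisfy $\E{|Q(X)|}\ge c_2\|Q\|$~\cite{janson}. So~\eqref{eq:transport} gives $\E{\Gamma(X^c,Y^c)}\ge c_3n/\varrho$ for large $w$. Now let $Y'$ be standard and independent of $X^c$. The inequality $-\log(1-u)-u\le u^2$ for $|u|\le1/2$ gives $\log\langle e^{\vartheta\Gamma(X^c,Y')}\rangle\le n\vartheta^2$ for $0\le\vartheta\le1/2$. By the variational formula for relative entropy,
\[
I(X^c;Y^c)\ge\vartheta\E{\Gamma(X^c,Y^c)}-\log\E{e^{\vartheta\Gamma(X^c,Y')}}\ge n\left(\frac{c_3\vartheta}\varrho-\vartheta^2\right).
\]
The choice $\vartheta=c_3/(2\varrho)$ gives $nc_3^2\ell^8/4$, which exceeds $nw^{-\varepsilon}$ for large $w$.
\end{proof}

Theorem~\ref{thm:main} and Theorem~\ref{thm:lower} with $\varepsilon<1/12$ give the following result.

\begin{corollary}\label{cor:ratio}
For the channel of Sec.~\ref{sec:model}, fix the link and any symbol energy with $\SNR\ge1$. Then $\Rs/\Rj\to1$ as $\cB\to\infty$, uniformly over $J$ and $T$ satisfying~\eqref{eq:assume}.
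\end{corollary}

\subsection{Weak Nonlinearity}
Theorem~\ref{thm:main} transfers any lower bound on $\Rj$ to per-channel receivers. We give one example.

\begin{corollary}\label{cor:weak}
For the channel of Sec.~\ref{sec:model} under~\eqref{eq:assume}, fix $\delta>0$ and suppose $K=1$, $|g_0|\le w^{-\delta}$ and $1\le\SNR\le w^{1/13}$. Then $\Rs=\log(1+\SNR)-o(1)$ as $w\to\infty$.
\end{corollary}
\begin{proof}
Put $N_*=1-e^{-\int_0^1\kappa\dd z}=1/(1+\SNR)$. Lemma~\ref{lem:gauss} gives $\Rj\le-\log N_*$. By homogeneity, Lemma~\ref{lem:iter} gives $\|S_k(z,1)\|\lesssim|g_0|^k$. Use~\eqref{eq:ito} on $[0,1]$ with $F=v_i$ and the integrating factor $\sigma(z)/\sigma(1)$. The remainder is $\tO(W|g_0|^r)$, which is at most $1/w$ for large fixed $r$. The other drift term becomes $\kappa(1-\cN)G_z/2$ times this factor. It contributes $\tO(N_*|g_0|)$ because $(1-\cN)v_i=0$. The stochastic integral has variance $N_*(1+\tO(|g_0|))$. Therefore $\E{\mathrm{Var}(Y_i|X)}\le N_*(1+o(1))$ and $\Rj\ge-\log N_*-o(1)$. Now apply Theorem~\ref{thm:main}.
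\end{proof}

To compare with the GN model, let $\Lambda=4\pi^2|\beta_2|/(\gamma^2LN_{\mathrm{ASE}}^2)$, which depends on neither power nor bandwidth. The GN rate has the form $\log[1+\SNR/(1+c_{\mathrm{GN}}\SNR^3/\Lambda)]$, with $c_{\mathrm{GN}}$ bounded away from zero for wide contiguous channels~\cite{poggiolini}. Its peak is at most $\frac13\log\Lambda$ plus a constant. For fixed $0<\varepsilon<1/2$, choose instead $\SNR=\Lambda^{1/2-\varepsilon}$ and $w=\Lambda^7$, so that $|g_0|=\Lambda^{-\varepsilon}$. Corollary~\ref{cor:weak} shows that per-channel receivers then achieve $(\frac12-\varepsilon)\log\Lambda-o(1)$ as $\Lambda\to\infty$.

\section{Conclusions}\label{sec:concl}
We bounded the gain of joint WDM detection for the band-limited Manakov equation with periodic frames, uniform Gaussian loading and distributed noise. At every fixed power spectral density with $\SNR\ge1$, the gain vanishes for wide channels, both in absolute and in relative terms. The hidden variables that account for the coupling are band-edge terms and distance- and frequency-resolved versions of the 2pCPAN processes.

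The result is asymptotic. We did not optimize the exponent $1/12$ or the constants, and the bound gives no numerical guarantee for the 50-GHz channels of~\cite{garcia2021}, where $w\approx46$. We did not evaluate the common rate at high power, nor compare it with the rate when the other channels are switched off. The proof needs distributed noise and an invariant input law, so it does not cover purely lumped amplification, guard bands, shaped inputs, or a fiber without the in-line filter. These cases, and receivers of practical complexity, remain open.

\end{document}
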